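# Disentangling Almost Every Dynamical System: An Exact Graphical Criterion Without Path Connectedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse decoders are used to recover the parameters of a dynamical system from raw trajectories. The existing guarantee, due to Baumgartner et al. (2026), relies on path connectedness to keep the state out of the learnt parameters. We show that this is insufficient: uncoupled oscillators satisfy every hypothesis of that theorem and violate its conclusion. We then prove that, for almost every system with a given causal graph, sparsity itself separates parameters from states. With $d$ state coordinates, $n$ parameters and more than $4n(d+n)$ time steps, the parameters are identifiable from every open box of data if and only if the known intersection criterion holds and every state has at least two parameter ancestors. No connectedness of the dynamics is required, and $n$ need not be known. The guarantee extends to unknown local graphs that depend on both state and parameters, under a single constraint on the average number of active edges. We also bound the fraction of trajectories on which a nearly sparsest model can be entangled.

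**Keywords:** Causal representation learning, system identification, mechanism sparsity, structural controllability

## 1 Introduction

A trajectory autoencoder compresses an observed trajectory into a latent vector, from which a one-step decoder regenerates the motion. The model is interpretable if each latent coordinate represents one physical parameter. Baumgartner et al. (2026) proposed to achieve this by making the decoder sparse, and gave graphical criteria for global and state-dependent causal graphs.

The difficulty particular to this setting is that the decoder also sees the state. A latent coordinate can therefore store any conserved quantity, such as an energy, and the decoder can convert it back into a parameter. The usual mechanism sparsity argument compares Jacobians at different states through one common change of coordinates, so it cannot begin until this possibility is excluded. Baumgartner et al. introduce path connectedness for that purpose, but it does not suffice (Proposition 1).

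Our approach is to allow the change of coordinates to vary and to follow it along one trajectory. The derivative of the encoder consists of at most $n(d+n)$ numbers, and the dynamics determine how these numbers evolve. An entangled model that is as sparse as the true system must arrange an algebraic coincidence again and again. In a generic system, each coincidence uses up one of those numbers. A long trajectory exhausts them, after which entanglement costs extra edges.

We make three contributions:

- A necessary and sufficient graphical criterion for almost every system, with an explicit horizon and no connectedness assumption (Theorem 1).
- A lower bound on the edges spent by any entangled model. It covers unknown local graphs, average sparsity and near-minimisers (Theorem 2).
- A guarantee for mechanical systems whose force laws are generic and whose kinematics are exact (Theorem 3).

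## 2 Generic Identifiability of System Parameters

This section states the results. Appendix A collects definitions, and Appendix B contains the main proofs.

### 2.1 Problem Setting

We study

$$x_{t+1}=f(x_t,\theta),\qquad 0\le t<T,\qquad \omega=(x_0,\theta)\in\Omega=\mathcal X_0\times\Theta .$$

Here $\mathcal X_0\subseteq\mathbb R^d$ is open and connected, $\Theta\subseteq\mathbb R^n$ is an open box, and $\omega$ has a positive density on $\Omega$. The two factors of $\omega$ may be statistically dependent. Throughout,

$$N=n(d+n).$$

Up to a null set, $\mathbb R^d\times\Theta$ is covered by disjoint open *regimes* $R_1,\dots,R_b$, on each of which $f$ is $C^1$. Each regime has a directed graph on the nodes $x^1,\dots,x^d,\theta_1,\dots,\theta_n$. All edges end at states, and $\partial f^a/\partial y=0$ on the regime unless $y\to x^a$ is an edge. Every self-loop $x^a\to x^a$ is included, as is natural for a discretised differential equation. The *global setting* is the case of one regime $R_1=\mathbb R^d\times\Theta$, with graph $\mathcal G$.

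Along a trajectory, $\mathcal G_t$ is the graph active at time $t$, and

$$A_t=\partial_xf(x_t,\theta),\qquad J_t=\partial_\theta f(x_t,\theta).$$

The entries of $[A_t\mid J_t]$ that correspond to edges of $\mathcal G_t$ are its *edge entries*. State coordinates are partitioned into *tokens*, which may be single coordinates or whole objects. We write $P_t(o)$ for the set of parameters with a child in token $o$ in $\mathcal G_t$.

**Assumption 1 (Observational Equivalence).** The model consists of a Borel encoder $v:\Omega\to\mathbb R^m$ and a Borel decoder $\hat f$, with $x_{t+1}=\hat f(x_t,v(\omega))$ for all $\omega$ and $t<T$. For almost every $\omega$, the map $v$ is differentiable at $\omega$ and $\hat f$ is differentiable at each $(x_t,v(\omega))$.

Any encoder that reads the trajectory is a function of $\omega$. Let $S_t(o)$ be the set of latent indices $j$ for which $\partial_{z_j}\hat f^o(x_t,z)\ne0$ at $z=v(\omega)$. The learnt and true edge counts are

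$$\hat L(\omega)=\sum_{t<T}\sum_o|S_t(o)|,\qquad L(\omega)=\sum_{t<T}\sum_o|P_t(o)| .$$

**Assumption 2 (Average Sparsity).** $m\le n$ and $\mathbb E\hat L\le\mathbb EL$.

Baumgartner et al. require $m=n$ and $\|\hat{\mathcal G}\|_0\le\|\mathcal G\|_0$ for the parameter edges, separately in every regime. That implies $\hat L\le L$ almost everywhere, and hence Assumption 2.

A model is *disentangled at* $\omega$ if $m=n$, $\partial_{x_0}v(\omega)=0$, and $\partial_\theta v(\omega)$ is a monomial matrix. Otherwise it is *entangled at* $\omega$.

The following result, proved in Appendix C, shows why a new hypothesis on the system is needed.

**Proposition 1 (Path Connectedness Is Insufficient).** *For every $n\ge1$ and $T\ge2$, there are a smooth system and a smooth model that satisfy all hypotheses of Theorem 1 of Baumgartner et al. (2026), including its graphical criterion, and for which every latent coordinate depends on $x_0$.*

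**Assumption 3 (Genericity).** Almost every $\omega$ is *generic*: each $(x_t,\theta)$ with $t<T$ lies in a regime, and the edge entries at all these times are together algebraically independent over $\mathbb Q$.

This asks for more than the usual condition of sufficient variability, but it fails only exceptionally. For a set $F$ of state coordinates, let $\mathcal P_F$ be the finite-dimensional space of the following perturbations. In each regime and for each $a\in F$, add to $f^a$ a polynomial of degree at most $2T$ in the parents of $x^a$. Such perturbations create no new edges. We write $\mathcal P$ when $F$ contains all coordinates.

**Proposition 2 (Almost Every System Is Generic).** *Let $f$ be any system as above.*

1. *For Lebesgue-almost every $g\in\mathcal P$, the system $f+g$ satisfies Assumption 3.*
2. *In the global setting, for any $F$ and almost every $g\in\mathcal P_F$, the system $f+g$ is $F$-generic. That is, along almost every trajectory, the edge entries in rows $F$ are algebraically independent over the field generated by the entries in the other rows.*

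This is "almost every" in the sense of prevalence (Hunt et al., 1992). For an analytic system in the global setting, one generic trajectory implies Assumption 3, because a nonzero analytic function on $\Omega$ has a null zero set.

### 2.2 An Exact Graphical Criterion

A *window* $I$ is a set of consecutive times, and $\mathcal G_I$ is the union of the graphs $\mathcal G_t$ for $t\in I$. Put

$$C_I(i)=\bigcap\{P_t(o): t\in I,\ \theta_i\in P_t(o)\},$$

where an empty intersection is the set of all parameters. We call $I$ *separating* if both of the following hold.

- **(C1)** $C_I(i)=\{\theta_i\}$ for every $i$.
- **(C2)** Every state has at least two parameter ancestors in $\mathcal G_I$.

Condition (C1) is the criterion of Baumgartner et al., and it separates parameters from each other. Condition (C2) is new, and it separates parameters from states. In the global setting neither depends on $I$.

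**Theorem 1 (Generic Disentanglement).** *Consider a system in the global setting that satisfies Assumption 3, with $T>4n(d+n)$.*

1. *If $\mathcal G$ satisfies (C1) and (C2), every model satisfying Assumptions 1 and 2 is disentangled almost everywhere. If $v$ is $C^1$, there are a single permutation $\pi$ and $C^1$ functions $c_i$ such that*
$$v_{\pi(i)}(x_0,\theta)=c_i(\theta_i)\quad\text{on all of }\Omega.\tag{1}$$
*The $c_i$ are diffeomorphisms onto their images whenever $v(x_0,\cdot)$ is.*
2. *If either condition fails, almost every $\omega$ has an open box neighbourhood on which some $C^1$ model satisfies Assumptions 1 and 2 and is entangled at every point.*

To understand (C2), suppose a latent stores $\theta_i$ together with information about a state. If another parameter can move that state, the latent must also depend on that parameter in order to remain constant in time. It then mixes two parameters, which costs edges under (C1).

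Baumgartner et al. place no restriction on how states depend on each other. This corresponds to including every state-to-state edge, in which case their criterion is exact.

**Corollary 1.** *In the global setting, let $n\ge2$ and $T>4N$, and let $\mathcal G$ contain all state-to-state edges. For almost every system, Assumptions 1 and 2 force (1) for all $C^1$ encoders if and only if (C1) holds.*

*Proof.* Under (C1) every parameter has a child, so it is an ancestor of every state. Thus (C2) holds, and Proposition 2 and Theorem 1 apply. Conversely, suppose $\theta_k\in C_I(i)$ with $k\ne i$. Take $v=\theta+\theta_ke_i$ and $\hat f(x,z)=f(x,z-z_ke_i)$. This model is entangled on all of $\Omega$ and has $S_t(o)\subseteq P_t(o)$. ∎

### 2.3 Guarantees with Unknown Local Causal Graphs

Let $\kappa(\omega)$ be the largest number of disjoint separating windows along the trajectory from $\omega$. Different windows may involve different regimes.

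**Theorem 2 (The Cost of Entanglement).** *Let Assumptions 1 and 3 hold, with $m\le n$. For almost every $\omega$,*

$$\begin{aligned}\hat L(\omega)&=L(\omega)&&\text{if the model is disentangled at }\omega,\\ \hat L(\omega)&\ge L(\omega)+\kappa(\omega)-4N&&\text{if it is entangled at }\omega.\end{aligned}\tag{2}$$

*In particular, if $\kappa>4N$ almost surely and Assumption 2 holds, all conclusions of Theorem 1(1) hold.*

The learner is not told the regimes and may switch its own graph anywhere. The true regime boundaries may depend on the parameters, as they do when the radius of a ball depends on its mass.

We can also describe the ambiguity that remains when the criterion fails. Define

$$D_I(i)=C_I(i)\cup\{x^a:\text{all parameter ancestors of }x^a\text{ in }\mathcal G_I\text{ lie in }C_I(i)\}.$$

A window is separating exactly when $D_I(i)=\{\theta_i\}$ for all $i$.

**Proposition 3 (Residual Ambiguity).** *Let $I=\{0,\dots,T-1\}$.*

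1. *Let $\omega^*$ be generic, and let $y\in D_I(i)\setminus\{\theta_i\}$ for its trajectory. On an open box around $\omega^*$ there is a $C^1$ model satisfying Assumption 1, with $S_t(o)\subseteq P_t(o)$ for all $t,o$, whose encoder is $v(\omega)=\theta+\varepsilon\,\omega_y\,e_i$ for some $\varepsilon\ne0$.*
2. *In the global setting, let Assumptions 1 and 3 hold with $m\le n$ and $T>4N$, and let every parameter have a child. For almost every $\omega$ with $\hat L(\omega)\le L(\omega)$, we have $m=n$, and there is a permutation $\pi$ such that $\nabla v_{\pi(i)}(\omega)$ is supported in $D_I(i)$ for all $i$.*

Thus one separating window is necessary for identifiability near a generic trajectory, and $4N+1$ are sufficient.

### 2.4 Guarantees with Exact Kinematics

Mechanical systems contain equations that should not be perturbed, such as the update of position from velocity. For these systems, a controllability condition takes the place of (C2).

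**Theorem 3 (Generic Forces).** *In the global setting, let the system be $F$-generic, where $F$ contains every child of a parameter. Let (C1) hold, and let $r\ge1$. Suppose that along almost every trajectory each $A_t$ is invertible and, for all $i$ and $r\le t<T$,*

$$\operatorname{span}\{A_{t-1}\cdots A_{s+1}e_a:\ t-r\le s<t,\ x^a\text{ is a child of some }\theta_k,\ k\ne i\}=\mathbb R^d.\tag{3}$$

*If $T\ge(r+1)(2N+1)$, all conclusions of Theorem 1(1) hold for every model satisfying Assumptions 1 and 2.*

## 3 Learning Parameters with an Average Sparsity Penalty

Sparse attention models are trained with a penalty averaged over the data, which $\mathbb E\hat L$ idealises. Training need not reach the minimum of this penalty. Taking expectations in (2) shows what is lost.

**Corollary 2 (Near-Minimisers).** *Under the hypotheses of Theorem 2, if $\kappa\ge\kappa_0>4N$ almost surely, then*

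$$\Pr(\text{the model is entangled at }\omega)\le\frac{\mathbb E\hat L-\mathbb EL}{\kappa_0-4N}.$$

For a global graph satisfying (C1) and (C2), we have $\kappa=T$. If $T\ge8N$, an average excess of $\varepsilon$ edges per step therefore permits entanglement on at most a fraction $2\varepsilon$ of trajectories.

The latent dimension can also be selected from the data, a point that Baumgartner et al. leave to future work.

**Proposition 4 (Unknown Dimension).** *Under Assumption 3, if $\kappa>n$ with positive probability, every model satisfying Assumption 1 has $m\ge n$.*

When trajectories determine $\theta$, the true system is itself an admissible autoencoder. A learner that first minimises $m$ and then minimises $\mathbb E\hat L$, subject to exact reconstruction, therefore satisfies Assumption 2. It needs no knowledge of $n$, the graphs or the regimes.

## 4 Examples

We evaluate the criteria on the graphs of the four environments of Baumgartner et al. (2026). The conclusions concern generic systems with these graphs.

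**Dual particle.** Condition (C1) holds and (C2) fails. The horizontal position and velocity of the untethered particle have the horizontal damping as their only parameter ancestor, and likewise in the vertical direction. Proposition 3 allows the damping latents to absorb these states, whereas the spring latent can absorb nothing. This is consistent with the V-shaped representations that Baumgartner et al. report, which they attribute to a failure of path connectedness affecting only the damping parameters.

**Springs.** Each spring is the only common parameter parent of its two objects, so (C1) holds. Write the dynamics as $q'=q+hu$ and $u'=\varphi(q,u,\theta)$, with $h\neq0$ and $\varphi$ of class $C^1$, and perturb only $\varphi$. Then $\det A_t=\det(\partial_u\varphi-h\,\partial_q\varphi)$ is nonzero by $F$-genericity. Every velocity has three parameter parents, so the vectors in (3) with $s=t-1$ span the velocities. Those with $s=t-2$ supply the positions. Theorem 3 applies with $r=2$.

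**Local particle and bounce.** For the local particle, any window with one step inside and one step outside the slack region is separating. For the bouncing balls, a window is separating once every ball has had two-body collisions with two different partners. Theorem 2 applies when almost every trajectory contains more than $4N$ disjoint windows of this kind.

## 5 Related Works

The closest work is Baumgartner et al. (2026), from which we take the problem, the encoder–decoder formulation and both forms of (C1). That work builds on Yao et al. (2024), who treat parameter estimation as representation learning and obtain nonparametric guarantees from paired trajectories.

Intersection criteria, and the extraction of a permutation from an invertible Jacobian, come from mechanism sparsity (Lachapelle et al., 2022, 2026) and structural sparsity (Zheng et al., 2022). Our sets $C_I(i)$ correspond to the partial disentanglement patterns of Lachapelle et al. (2026). Matthes et al. (2026) and Zheng et al. (2026) give further conditions for static mixing functions. Expected sparsity is used for multi-task learning by Lachapelle et al. (2023) and, with binary factors and nonlinear predictors, by Park et al. (2026). In these settings one fixed map relates the true and learnt factors. Here that map may change with the observed state, and showing that it does not is the main task.

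State-dependent codes also arise for discrete latent actions (Lachapelle, 2025; Schur, 2026), where they are excluded by assumptions on the transitions and policies. Boussard et al. (2026) use sparsity to identify the drift of a single stochastic system, without hidden parameters that vary between trajectories.

Our tools have older origins. Polynomial perturbations are used as in Sauer et al. (1991). Lemma 1 is an algebraic form of the dimension count behind the theorem of Sontag (2002) on the number of experiments needed for identification. Condition (C2) is a leave-one-out version of the accessibility condition in structural controllability (Lin, 1974), a subject in which algebraically independent entries are standard (Murota, 2000). To our knowledge, these ideas have not previously been used to bound the sparsity of an unknown nonlinear decoder.

## 6 Conclusion

For almost every system with a separating graph, a long trajectory forces a sparsest decoder to separate the parameters both from each other and from the state. The graphical conditions cannot be weakened if identifiability is required on every data domain. One inequality yields the global, local and quantitative guarantees.

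**Limitations and future work.** Our theorems exclude a null set of systems. Proposition 1 shows that some exclusion is unavoidable, and exactly linear or symmetric models can lie in this set. Reconstruction is assumed exact, and we give no bound on the effect of noise. The necessity of (C2) is proved on small data domains, while recurrence may compensate for its failure on a large one. We have not determined the shortest sufficient horizon.

## Appendix A. Definitions

**Definition 1 (Supports).** The support of a vector or matrix is the set of positions of its nonzero entries. We write $\mathbb R^P$ for the row vectors supported in $P$. A square matrix is *monomial* if it has exactly one nonzero entry in each row and column.

**Definition 2 (Closed Sets).** A set of nodes is *closed* in a graph if it contains all parents of its members. It then contains all their ancestors.

**Definition 3 (Algebraic Independence).** Real numbers are algebraically independent over a field $\mathbb F\subseteq\mathbb R$ if no nonzero polynomial over $\mathbb F$ vanishes at them. The transcendence degree $\operatorname{trdeg}(\mathbb K/\mathbb F)$ is the largest size of such a subset of $\mathbb K$. It is additive in towers of fields and is at most the number of generators of $\mathbb K$ over $\mathbb F$.

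## Appendix B. Formal Proofs

### B.1 The Entanglement Map Along a Trajectory

Fix a generic $\omega$ at which the derivatives in Assumption 1 exist, and let $m\le n$. Put

$$M_t=\begin{bmatrix}A_t&J_t\\0&\mathrm{Id}\end{bmatrix},$$

with rows and columns indexed by nodes. Every principal minor of $M_t$ is an integer polynomial in the edge entries. It equals $1$ when the self-loop entries are $1$ and the other edge entries are $0$. By genericity, every principal submatrix of $M_t$ is therefore invertible.

The map $\omega\mapsto(x_t,\theta)$ has derivative $M_{t-1}\cdots M_0$. Define $V_t=[\alpha_t\mid\beta_t]\in\mathbb R^{m\times(d+n)}$ by

$$V_0=Dv(\omega),\qquad V_t=V_{t+1}M_t.\tag{4}$$

Differentiate $f(x_t,\theta)=\hat f(x_t,v(\omega))$ in $\omega$, and multiply on the right by $(M_{t-1}\cdots M_0)^{-1}$. With $\hat J_t=\partial_z\hat f(x_t,v(\omega))$, the parameter columns give

$$J_t=\hat J_t\beta_t.\tag{5}$$

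We record two consequences of the form of $M_t$.

**(F1)** If a set is closed in $\mathcal G_t$, right multiplication by $M_t$ preserves the space of row vectors supported in it. Since $M_t$ is invertible, so does right multiplication by $M_t^{-1}$.

**(F2)** If $\alpha_t=0$ for some $t$, then $V_s=V_t$ for all $s$.

### B.2 Supporting Lemmas

**Lemma 1 (Few Coincidences).** *Let $u_0,\dots,u_{T-1}$ be finite tuples whose entries are together algebraically independent over $\mathbb F$. Let $w$ be any finite tuple of reals. Put*

$$\mathbb K_t=\mathbb F(w,u_0,\dots,u_{t-1}),\qquad \delta_t=|u_t|-\operatorname{trdeg}(\mathbb K_{t+1}/\mathbb K_t)\ge0 .$$

*Then $\sum_t\delta_t$ is at most the number of nonzero entries of $w$.*

*Proof.* Independence and additivity give

$$\sum_t|u_t|\le\operatorname{trdeg}(\mathbb K_T/\mathbb F)=\operatorname{trdeg}(\mathbb F(w)/\mathbb F)+\sum_t(|u_t|-\delta_t).$$

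The field $\mathbb F(w)$ is generated by the nonzero entries of $w$. ∎

The tuple $w$ may be chosen with full knowledge of all the $u_t$, so the lemma applies to every encoder. Except in Section B.5, we take $\mathbb F=\mathbb Q$ and let $u_t$ be the edge entries at time $t$.

Let $W_t(o)$ be the span of the rows of $\beta_t$ indexed by $S_t(o)$. Define the *defect* and the *slack* by

$$\lambda_t(o)=\dim\big(W_t(o)+\mathbb R^{P_t(o)}\big)-\dim W_t(o),\qquad \sigma_t(o)=|S_t(o)|-|P_t(o)|+\lambda_t(o).$$

Since $|S_t(o)|\ge\dim W_t(o)\ge|P_t(o)|-\lambda_t(o)$, both are nonnegative integers. If both vanish, the rows $S_t(o)$ of $\beta_t$ form a basis of $\mathbb R^{P_t(o)}$. By definition,

$$\hat L-L=\sum_{t,o}\sigma_t(o)-\sum_{t,o}\lambda_t(o).\tag{6}$$

**Lemma 2 (Bounded Defect).** *With $w=V_0$ in Lemma 1, we have $\sum_o\lambda_t(o)\le\delta_t$. Hence $\sum_{t,o}\lambda_t(o)\le N$.*

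*Proof.* By (4), the entries of $\beta_t$ lie in $\mathbb K_t$. Fix a token $o$ and write $W=W_t(o)$. For $a\in o$, let $P_a$ be the set of parameter parents of $x^a$ in $\mathcal G_t$.

By (5), row $a$ of $J_t$ lies in $W\cap\mathbb R^{P_a}$. This subspace is cut out by linear equations over $\mathbb K_t$, and its codimension in $\mathbb R^{P_a}$ is $\mu_a=\dim(W+\mathbb R^{P_a})-\dim W$. By Gaussian elimination, $\mu_a$ of the edge entries in that row are $\mathbb K_t$-linear combinations of the remaining ones.

Different rows have disjoint entries, so $\delta_t\ge\sum_o\sum_{a\in o}\mu_a$. Finally, $\mathbb R^{P_t(o)}=\sum_{a\in o}\mathbb R^{P_a}$ gives $\lambda_t(o)\le\sum_{a\in o}\mu_a$. The total bound follows because $V_0$ has at most $N$ entries. ∎

Call a time $t<T$ *steady for latent $j$* if row $j$ has the same support in $V_t$ and $V_{t+1}$, and this support is closed in $\mathcal G_t$.

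**Lemma 3 (Steady Supports).** *For each $j$, at most $2(d+n)$ times are not steady.*

*Proof.* Let $w_t$ be row $j$ of $V_t$, with support $\Sigma_t$. Let $Z_t$ be the set of nodes outside $\Sigma_{t+1}$ that have a child in $\Sigma_{t+1}$ in $\mathcal G_t$. Apply Lemma 1 with $w=w_0$, so that $w_t$ has entries in $\mathbb K_t$. We claim that $\delta_t\ge|Z_t|$.

Write $\Sigma=\Sigma_{t+1}$ and $M=M_t$. The columns $\Sigma$ of the identity $w_t=w_{t+1}M$ give

$$(w_{t+1})_\Sigma=(w_t)_\Sigma\,(M_{\Sigma\Sigma})^{-1}.$$

Thus $w_{t+1}$ has entries in the field generated by $\mathbb K_t$ and the entries of $M_{\Sigma\Sigma}$. For each $y\in Z_t$, choose a child $x^a\in\Sigma$. The equation

$$(w_t)_y=\sum_{y'\in\Sigma}(w_{t+1})_{y'}M_{y'y}$$

can be solved for the edge entry $M_{x^ay}$, because its coefficient is nonzero. The chosen entries lie in distinct columns outside $\Sigma$, so none of the resulting expressions involves a chosen entry. Hence $\mathbb K_{t+1}$ is generated over $\mathbb K_t$ by $|u_t|-|Z_t|$ elements. This proves the claim, and Lemma 1 gives

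$$\sum_t|Z_t|\le|\Sigma_0|\le d+n.$$

The identity $w_t=w_{t+1}M_t$ also shows that $\Sigma_t\setminus\Sigma_{t+1}\subseteq Z_t$. Consequently,

$$\sum_t|\Sigma_{t+1}\setminus\Sigma_t|=|\Sigma_T|-|\Sigma_0|+\sum_t|\Sigma_t\setminus\Sigma_{t+1}|\le|\Sigma_T|\le d+n.$$

A time with $Z_t=\emptyset$ and $\Sigma_{t+1}\setminus\Sigma_t=\emptyset$ is steady. Each of these two conditions fails at most $d+n$ times. ∎

**Lemma 4 (Matching).** *Let $I$ be a window such that every parameter has a child in $\mathcal G_I$. Suppose the support of $\beta_t$ is constant on $I$, and $\lambda_t(o)=\sigma_t(o)=0$ for all $t\in I$ and all $o$. Then $m=n$, and there is a permutation $\pi$ such that, for $t\in I$, the support of row $\pi(i)$ of $\beta_t$ contains $\theta_i$ and lies in $C_I(i)$.*

*Proof.* Let $H$ be a matrix with this common support whose nonzero entries are algebraically independent over $\mathbb Q$. Consider any pair $(S,P)=(S_t(o),P_t(o))$ with $t\in I$ and $P\neq\emptyset$. The rows $S$ of $H$ are supported in $P$. The minor $\det H_{SP}$ is nonzero, since the same minor of $\beta_t$ is nonzero. So the row space of $H$ contains $\mathbb R^P$.

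These sets $P$ cover all parameters, so $H$ has rank $n$ and $m=n$. A nonzero term of $\det H$ gives a permutation $\pi$ with $H_{\pi(i),i}\ne0$ for all $i$.

If $\pi(i)\in S$, then $\theta_i\in P$. As $|S|=|P|$, it follows that $S=\{\pi(i):\theta_i\in P\}$. Therefore row $\pi(i)$ is supported in every $P$ that contains $\theta_i$. ∎

**Lemma 5 (A Single Permutation).** *If $v$ is $C^1$ and the model is disentangled almost everywhere, then (1) holds.*

*Proof.* By continuity, $\partial_{x_0}v=0$ everywhere. As $\mathcal X_0$ is connected, $v$ depends only on $\theta$. Continuity also shows that each $v_j$ has at most one nonzero partial derivative at each point.

Suppose $\partial_iv_j(\theta^*)=c\ne0$. Consider the subset of the slice $\{\theta_i=\theta_i^*\}$ on which $\partial_iv_j=c$. It is closed in the slice. It is also open, because near each of its points the other partial derivatives vanish, so $v_j$ is locally a function of $\theta_i$ alone. The slice is connected, so this subset is the whole slice.

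In a box, slices for two different indices intersect. Hence no other partial derivative of $v_j$ is nonzero anywhere, and $v_j$ depends only on $\theta_i$. At a disentangled point, the resulting assignment of latents to parameters is seen to be a bijection. ∎

### B.3 Proof of Theorems 1 and 2

**Step 1.** Suppose the model is disentangled at $\omega$. By (F2), $\beta_t=\beta_0$ is monomial for all $t$. By (5), $\hat J_t$ is obtained from $J_t$ by permuting and rescaling columns. All edge entries are nonzero, so $\hat L=L$.

**Step 2.** Call a time *spoiled* if it has a positive defect or is not steady for some latent. By Lemmas 2 and 3, at most $N+2n(d+n)=3N$ times are spoiled.

**Step 3.** Let $I$ be a window with no spoiled time and no positive slack, such that every parameter has a child in $\mathcal G_I$. The support of each row of $V_t$ is constant on $I$ and closed in $\mathcal G_I$. Lemma 4 applies. If a state lies in the support of row $\pi(i)$, so do all its parameter ancestors, which therefore lie in $C_I(i)$. Thus

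$$\theta_i\in\operatorname{supp}(\text{row }\pi(i)\text{ of }V_t)\subseteq D_I(i)\qquad(t\in I).\tag{7}$$

**Step 4.** Let $I$ be separating. Then $n\ge2$ by (C2), so every parameter has a child in $\mathcal G_I$ by (C1). If $I$ has no spoiled time and no positive slack, (7) shows that $\alpha_t=0$ and $\beta_t$ is monomial. By (F2), the model is then disentangled at $\omega$.

**Step 5.** Suppose the model is entangled at $\omega$. Among $\kappa$ disjoint separating windows, at least $\kappa-3N$ contain no spoiled time. By Step 4, each of these has a positive slack. Equation (6) and Lemma 2 give $\hat L-L\ge\kappa-3N-N$. This proves (2).

**Step 6.** If $\kappa>4N$ almost surely, then almost everywhere $\hat L-L$ is zero at disentangled points and at least $1$ at entangled points. Assumption 2 makes the entangled set null, and Lemma 5 gives (1). A diffeomorphism of the form (1) has diffeomorphic components. This proves Theorem 2.

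**Step 7.** In the global setting, (C1) and (C2) make every single time a separating window. Then $\kappa=T$, which proves Theorem 1(1). If either condition fails, some $D_I(i)$ differs from $\{\theta_i\}$. Theorem 1(2) then follows from Proposition 3(1), proved next. ∎

### B.4 Proof of Propositions 3 and 4

*Proposition 3(1).* Near $\omega^*$, the sequence of regimes is constant and each $M_t$ is invertible. Take $v(\omega)=\theta+\varepsilon\omega_ye_i$. The set $D_I(i)$ is closed in $\mathcal G_I$. By (4) and (F1),

$$V_t=[0\mid\mathrm{Id}]+\varepsilon e_i\rho_t,$$

where the row $\rho_t$ is independent of $\varepsilon$ and supported in $D_I(i)$. Its parameter part $\bar\rho_t$ is supported in $C_I(i)$.

Choose $\varepsilon\ne0$ so small that every $\beta_t=\mathrm{Id}+\varepsilon e_i\bar\rho_t$ is invertible at $\omega^*$. Then each map $\Gamma_t(\omega)=(x_t,v(\omega))$ has an invertible derivative at $\omega^*$. The states $x_0^*,\dots,x_{T-1}^*$ are distinct, since a repeated state would repeat the edge entries.

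On a small box around $\omega^*$, the maps $\Gamma_t$ with $t<T$ are therefore diffeomorphisms onto disjoint open sets. On the image of $\Gamma_t$, define $\hat f=x_{t+1}\circ\Gamma_t^{-1}$. This decoder is $C^1$ and satisfies Assumption 1. By (5),

$$\hat J_t=J_t\beta_t^{-1}=J_t-\frac{\varepsilon}{1+\varepsilon\bar\rho_te_i}\,(J_te_i)\,\bar\rho_t .$$

The correction affects only tokens with $\theta_i\in P_t(o)$, and only the columns in $C_I(i)\subseteq P_t(o)$. Hence $S_t(o)\subseteq P_t(o)$. The encoder is computable from the trajectory whenever $\theta$ is. ∎

*Proposition 3(2).* If $\hat L\le L$, then (6) and Lemma 2 bound the total slack by $N$. As $T>4N$, some time $t$ is unspoiled and has no positive slack. Apply (7) to the window $\{t\}$. The graph is global, so $D_{\{t\}}(i)=D_I(i)$ is closed at all times. By (F1), the support bound carries back to $V_0$. ∎

*Proposition 4.* Suppose $m<n$, and choose $\xi\ne0$ with $\beta_0\xi=0$. If $\beta_t\xi=0$, then $J_t\xi=0$ by (5), and $\beta_{t+1}\xi=\beta_t\xi-\alpha_{t+1}J_t\xi=0$ by (4). So $J_t\xi=0$ for all $t<T$.

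Fix $i$ with $\xi_i\ne0$, and apply Lemma 1 with $w=\xi$. Whenever $\theta_i$ has a child in $\mathcal G_t$, the equation $J_t\xi=0$ gives $\delta_t\ge1$. Every separating window contains such a time. Hence $\kappa\le n$ almost everywhere, a contradiction. ∎

### B.5 Extension to Exact Kinematics

We prove Theorem 3. Invertibility of the $A_t$ gives (4), (5) and (F2). Let $\mathbb F$ be generated by the entries of all the $A_t$, and let $u_t$ consist of the edge entries of $J_t$. By $F$-genericity, Lemma 1 applies with $w=V_0$. The entries of $\beta_t$ still lie in $\mathbb K_t$, and every $\alpha_t$ now has entries in $\mathbb K_0$. Lemmas 2 and 4 and Step 1 hold with unchanged proofs.

Choose $2N+1$ disjoint windows of the form $\{t-r,\dots,t\}$. In at least $N+1$ of them every $\delta_s$ vanishes, and so does every defect. Suppose one of these windows has no positive slack.

Condition (3) forces $n\ge2$, so every parameter has a child by (C1). Lemma 4, applied to $\{t\}$, shows that $m=n$ and that row $\pi(i)$ of $\beta_t$ has support $\{\theta_i\}$. By (4),

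$$\beta_t=\beta_{t-r}-\sum_{s=t-r}^{t-1}\alpha_{s+1}J_s,\qquad\alpha_{s+1}=\alpha_tA_{t-1}\cdots A_{s+1}.$$

Each entry of $\beta_t$ is thus an affine function of $u_{t-r},\dots,u_{t-1}$ with coefficients in $\mathbb K_{t-r}$. These tuples are algebraically independent over $\mathbb K_{t-r}$, because the $\delta_s$ vanish.

For $k\ne i$, entry $(\pi(i),k)$ of $\beta_t$ is zero, so all its coefficients are zero. Hence row $\pi(i)$ of $\alpha_t$ annihilates every vector in (3). It follows that $\alpha_t=0$, and the model is disentangled at $\omega$ by (F2).

At an entangled point, the total slack is therefore at least $N+1$, and (6) gives $\hat L\ge L+1$. We conclude as in Step 6. ∎

### B.6 Proof of Proposition 2

We treat both parts together, taking $F$ to be all coordinates in part 1. We use the fact that the preimage of a null set under a $C^1$ submersion is null.

Let $R$ be the union of the regimes. Fix $\omega=(x_0,\theta)\in\Omega\cap R$ such that $\{x:(x,\theta)\notin R\}$ is null. Almost every $\omega$ qualifies. Regard the trajectory of $f+g$ from $\omega$ as a function of $g\in\mathcal P_F$.

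**Step 1.** Let $O_t$ be the set of $g$ such that $(x_s,\theta)\in R$ for $s\le t$, and $x_0^a,\dots,x_t^a$ are distinct for each $a\in F$. This set is open. On it, the regimes up to time $t$ are locally constant and $x_1,\dots,x_{t+1}$ are $C^1$ functions of $g$.

Given $g\in O_t$ and $a\in F$, add a multiple of

$$\prod_{s<t}(x^a-x_s^a)\tag{8}$$

to component $a$ in the regime of time $t$. The self-loop makes this an allowed perturbation. It fixes $x_0,\dots,x_t$. Among the coordinates of $x_{t+1}$, it moves only $x_{t+1}^a$, at nonzero speed.

Each event $x_{t+1}^a=x_s^a$ with $s\le t$ is therefore null in $O_t$. In part 1, the map $g\mapsto x_{t+1}$ is a submersion, so the event $(x_{t+1},\theta)\notin R$ is also null. In part 2 that event is empty. Since $O_0=\mathcal P_F$, induction shows that $O_{T-1}$ has full measure.

**Step 2.** Work on one of the finitely many open subsets of $O_{T-1}$ on which the sequence of regimes is fixed. Define $\Psi(g)=(\xi,\eta)$. Here $\xi$ lists the $F$-coordinates of $x_1,\dots,x_{T-1}$, and $\eta$ lists the edge entries in rows $F$ of $Dg(x_t,\theta)$ for $t<T$. The map $\Psi$ is $C^1$.

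The directions (8) act on $\xi$ through an invertible triangular matrix. Next take an edge $y\to x^a$ of $\mathcal G_t$ with $a\in F$, and let $y_t$ be the value of $y$ at time $t$. Add a multiple of

$$(y-y_t)\prod_{s<T,\ s\ne t}(x^a-x_s^a)^2$$

to component $a$ in the regime of time $t$. This polynomial has degree $2T-1$ and vanishes at every $(x_s,\theta)$ with $s<T$. Its gradient is zero for $s\ne t$ and is a nonzero multiple of $e_y$ for $s=t$. It therefore fixes $\xi$ and moves exactly one coordinate of $\eta$. Hence $\Psi$ is a submersion.

**Step 3.** The coordinates outside $F$ follow the unperturbed equations, so $x_0,\dots,x_{T-1}$ are continuous functions of $\xi$. The Jacobian entries of $f+g$ outside rows $F$ thus have the form $\gamma(\xi)$. Its edge entries in rows $F$ have the form $\eta+\tilde\gamma(\xi)$. Both $\gamma$ and $\tilde\gamma$ are continuous.

If the required independence fails, there is a polynomial $Q$ with rational coefficients such that

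$$Q(\gamma(\xi),\cdot)\not\equiv0,\qquad Q\big(\gamma(\xi),\eta+\tilde\gamma(\xi)\big)=0 .$$

For fixed $Q$ and $\xi$, this restricts $\eta$ to a null set. There are countably many $Q$, so the exceptional pairs $(\xi,\eta)$ form a null set. By Step 2, so do the exceptional $g$.

Finally, the set of good pairs $(g,\omega)$ is Borel. Fubini's theorem shows that, for almost every $g$, almost every $\omega$ is good. ∎

## Appendix C. A Path-Connected Counterexample

We prove Proposition 1. Take $\mathcal X=\mathcal X_0=(\mathbb R^2\setminus\{0\})^n$ and $\Theta=(-2,2)^n$, with $n$ uncoupled oscillators

$$(q_i,p_i)\mapsto(p_i,\ \theta_ip_i-q_i).$$

**The system.** If $p_i\ne0$, the first step determines $\theta_i$. If $p_i=0$, the second step does. So the trajectory map is injective for $T\ge2$. The only parameter edges are $\theta_i\to p_i$, so the intersection criterion holds. Their Jacobian entries are $p_1,\dots,p_n$, which span $\mathbb R^n$ as the state varies. This is sufficient variability.

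For path connectedness, let $B_\vartheta=\begin{bmatrix}0&1\\-1&\vartheta\end{bmatrix}$. Then

$$B_\vartheta B_0^3=\begin{bmatrix}1&0\\\vartheta&1\end{bmatrix},\qquad B_0B_\vartheta B_0^2=\begin{bmatrix}1&-\vartheta\\0&1\end{bmatrix},\qquad B_0^4=\mathrm{Id}.$$

Products of these shears with $|\vartheta|<2$ give all of $SL_2(\mathbb R)$, which acts transitively on $\mathbb R^2\setminus\{0\}$. Padding with $B_0^4$ makes the number of steps equal across oscillators. Any state can therefore be led to any other by a chain of one-step transitions. For every partition of $\mathcal X$ into two nonempty sets, some transition passes from the first to the second. This is the path connectedness assumption of Baumgartner et al.

**The model.** Drop the index $i$. The quantity $E=q^2+p^2-\theta qp\ge0$ is conserved, since

$$p^2+(\theta p-q)^2-\theta p(\theta p-q)=q^2+p^2-\theta qp .$$

Encode each oscillator by

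$$v(q,p,\theta)=(1+E)\Big(\frac1{2-\theta}-\frac1{2+\theta}\Big).$$

This function is constant along trajectories, tends to $\pm\infty$ as $\theta\to\pm2$, and satisfies

$$\partial_\theta v=\frac{1+(q-p)^2}{(2-\theta)^2}+\frac{1+(q+p)^2}{(2+\theta)^2}>0 .$$

For each state it is therefore a diffeomorphism from $(-2,2)$ onto $\mathbb R$, with a jointly smooth inverse $\theta=\psi(q,p,z)$. Define

$$\hat f(q,p,z)=\big(p,\ \psi(q,p,z)\,p-q\big).$$

Because $v$ is conserved, this model generates exactly the true trajectories. Its trajectory map is injective, and its parameter graph equals the true one. All hypotheses of their theorem hold. Yet $v(q,0,1)=\tfrac23(1+q^2)$, so every latent depends on the initial state. ∎

The step that fails is Lemma 1 of Baumgartner et al. Moving from $x$ to $x'$ under a parameter $\theta$ gives $v(x,\theta)=v(x',\theta)$ for that value of $\theta$ only. These equalities cannot be chained across trajectories with different parameters.
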